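\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\E}[1]{\boldsymbol{E}\{#1\}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oH}{\overline{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{center}
{\Large Density Asymptotics of the Norm of Elliptical Random Vectors:\\[2mm]
Sharp Conditions and Counterexamples}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Let $\X=AR\U$ be an elliptical random vector in $\R^d$, $d\ge2$, whose radius is in the Gumbel or the Weibull max-domain of attraction. In terms of the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\Sigma=AA^\top$, we determine exactly how many times the tail expansion of $\norm{\X}$ can be differentiated with no further assumption on the radius. For non-singular $\Sigma$, the density expansion stated in Hashorva (2010) holds for all unbounded radii in the Gumbel domain if and only if $d\ge4$ and $\lambda_2>\lambda_{d-1}$. Otherwise every tail equivalence class of such radii contains a counterexample with a smooth density. For Kotz Type III radii and non-scalar $\Sigma$ we also decide when the densities of the normalised maximum norms must converge almost everywhere. If $d\ge3$, the radius is tail equivalent to the Gaussian one, and $\Sigma$ is an equicorrelation matrix with parameter $\rho\ne0$, then this is guaranteed exactly when $\rho>1/(2d+1)$. Below this threshold the densities can diverge at every point.

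\medskip
\noindent{\it Key words and phrases: Elliptical distribution; Kotz Type distribution; Max-domain of attraction; Density convergence; von Mises condition; Hausdorff dimension.}

\section{Introduction}
Let $\X=AR\U$, where $A\neq0$ is a $d\times d$ matrix, $d\ge2$, the vector $\U$ is uniform on the unit sphere, and the radius $R>0$ is independent of $\U$. Scale $A$ so that the eigenvalues of $\Sigma=AA^\top$ are $1=\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $m$ be the multiplicity of $\lambda_1$. Write $F$ and $H$ for the distribution functions of $R$ and of the Euclidean norm $\norm{\X}$, and $x_F$ for the upper endpoint of $F$.

Extending the Gaussian formula of H\"usler et al.\ (2002), Hashorva (2010) showed that if $F$ is in the Gumbel max-domain of attraction with scaling function $w$, then
\begin{equation}\label{tail}
\oH(u)\sim \prod_{i>m}(1-\lambda_i)^{-1/2}\,\frac{\Gamma(d/2)}{\Gamma(m/2)}\Bigl(\frac{2}{uw(u)}\Bigr)^{(d-m)/2}\oF(u),\qquad u\uparrow x_F .
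\end{equation}
Theorem 3.1 of that paper (we refer to the arXiv version) also asserts that $\norm{\X}$ has a density $h$ with
\begin{equation}\label{dens}
h(u)\sim w(u)\oH(u),\qquad u\uparrow x_F,
\end{equation}
and its Corollary 3.2 deduces local uniform convergence of the densities of the sample maxima. No smoothness of $F$ is assumed. This matters because a von Mises condition such as \eqref{dens} is what separates local uniform density convergence from weak convergence; see de Haan and Resnick (1982), Sweeting (1985) and, for second derivatives, Pickands (1986).

Hashorva and Pakes (2010) state the analogue of \eqref{dens} for Beta random scaling, again for every $F$ in the Gumbel domain. Hashorva et al.\ (2015) extend \eqref{tail} to smooth homogeneous functionals. For elliptical vectors they mention density asymptotics under the extra assumption that the radial part itself has a bounded density satisfying the von Mises condition.

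We ask how much smoothness the random direction $\U$ supplies on its own. For an eigenvalue $\mu$ of $\Sigma$ put
\begin{equation}\label{Jmu}
p_\mu:=\#\{i:\lambda_i>\mu\},\qquad q_\mu:=\#\{i:\lambda_i<\mu\},\qquad
J_\mu:=\lfloor p_\mu/2\rfloor+\lfloor q_\mu/2\rfloor .
\end{equation}
Our first result is that, for unbounded radii in the Gumbel domain, \eqref{tail} can always be differentiated $\min_{\mu>0}J_\mu$ times, and in general no more. For $d$ distinct positive eigenvalues this number is $\lfloor d/2\rfloor-1$. Thus \eqref{dens} can be improved considerably for such matrices in high dimensions. On the other hand, it is false in the stated generality for every non-singular $\Sigma$ when $d\le3$, and for some $\Sigma$ in every dimension. The tail formula \eqref{tail} is not affected. The radii in our counterexamples have densities with tall narrow peaks, so they do not conflict with the remark of Hashorva et al.\ (2015).

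Our second result measures the failure for non-scalar $\Sigma$ and Kotz Type III radii. We determine the largest possible Hausdorff dimension of the set on which the densities of the sample maxima fail to converge, and decide when this set must be Lebesgue null. When $d\ge3$ and $\lambda_1>\lambda_2=\dots=\lambda_d>0$, the answer has a phase transition in $\lambda_1/\lambda_2$. For Gaussian-like tails it occurs at $3/2$.

Section 2 fixes the notation. Section 3 contains the results and examples, and Section 4 the proofs.

\section{Preliminaries}
Throughout, $F(0)=0$, $x_F\in\{1,\infty\}$, $\oF=1-F$, and $\alpha:=(d-m)/2$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. The positive constants $c,C$ may change from line to line, and $B(x,r):=(x-r,x+r)$. We call $F$ \emph{smooth} if it has a density which is $C^\infty$ on $(0,x_F)$. We call $F$ and $F_0$ \emph{equivalent} if they have the same upper endpoint and $\oF\sim\oF_0$ there.

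Let $G$ be the distribution function of $\norm{A\U}$, and let $\cS:=\{\sqrt{\lambda_i}:\lambda_i>0\}$. By Lemma \ref{lem:G} below, $G$ is $C^\infty$ on $(0,\infty)\setminus\cS$. At points of $\cS$ where $G^{(j)}$ does not exist we give it the value $0$. By independence, the formula
\begin{equation}\label{version}
\oH^{(j)}(u)=\int_{(u,\infty)} r^{-j}\,\oG^{(j)}(u/r)\,dF(r)
\end{equation}
holds for $j=0$. If $G,\dots,G^{(j-1)}$ are absolutely continuous on the range of $u/r$, then by Fubini's theorem $H^{(j-1)}$ is locally absolutely continuous and \eqref{version} holds almost everywhere. We always use this version of the derivative. In particular, for $m<d$ there are densities $g=G'$ and $h=H'$.

We write $F\in MDA(\Lambda,w)$, where $\Lambda(x)=\exp(-e^{-x})$, if
$$\oF(u+x/w(u))/\oF(u)\to e^{-x},\qquad u\uparrow x_F,\quad x\in\R .$$
Then $uw(u)\to\infty$, and $w(u+x/w(u))\sim w(u)$ locally uniformly in $x$. Hence \eqref{tail} gives $H\in MDA(\Lambda,w)$. After replacing $w$ by an asymptotically equal function, we may assume that $w$ is locally absolutely continuous, $(1/w)'\to0$, and $\oF(u)\sim C\exp(-\int^u w)$; see Resnick (1987), Section 1.1. Consequently, for each $\ve>0$ and all $u$ close to $x_F$,
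\begin{equation}\label{potter}
\oF(u+x/w(u))/\oF(u)\le 2(1+\ve x)^{-1/\ve},\qquad x\ge0 .
\end{equation}

We write $F\in MDA(\Psi_\gamma)$, $\gamma>0$, if $x_F=1$ and $\oF(1-tx)/\oF(1-t)\to x^\gamma$ as $t\downarrow0$, for all $x>0$. In this Weibull case we set $w(u):=1/(1-u)$.

\section{Main Results}
With $J_\mu$ as in \eqref{Jmu}, define
$$J:=\begin{cases}\min\{J_\mu:\ \mu\text{ is a positive eigenvalue of }\Sigma\},& x_F=\infty,\\
J_1=\lfloor (d-m)/2\rfloor,& x_F=1.\end{cases}$$

\subsection{Densities in the Gumbel Model}

\begin{theo}\label{th:A}
a) Let $F\in MDA(\Lambda,w)$ and $1\le j\le J$. Then $H^{(j-1)}$ exists and is locally Lipschitz in a left neighbourhood of $x_F$, and
\begin{equation}\label{derG}
(-1)^j\oH^{(j)}(u)\sim w(u)^j\,\oH(u),\qquad u\uparrow x_F .
\end{equation}
b) Every $F_0\in MDA(\Lambda,w)$ is equivalent to a smooth $F$ for which $H$ is $C^\infty$ in a left neighbourhood of $x_F$ and
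\begin{equation}\label{blow}
\limsup_{u\uparrow x_F}\frac{|\oH^{(J+1)}(u)|}{w(u)^{J+1}\,\oH(u)}=\infty .
\end{equation}
\end{theo}

\begin{korr}\label{cor:dens}
Fix $\Sigma$. Relation \eqref{dens} holds for all $F$ in the Gumbel domain with $x_F=\infty$ if and only if
$$d\ge4\ \text{ and }\ \lambda_2>\lambda_{d-1},\qquad\text{or}\qquad d\ge3\ \text{ and }\ \lambda_2=0 .$$
It holds for all $F$ in the Gumbel domain with $x_F=1$ if and only if $m\le d-2$.
\end{korr}

The largest norm among $n$ independent copies of $\X$ has, after normalisation, the distribution function
$$H_n(x):=H^n(b_n+a_nx),\qquad b_n:=H^{-1}(1-1/n),\quad a_n:=1/w(b_n).$$
For $m<d$ its density is $h_n(x)=na_nH^{n-1}(b_n+a_nx)\,h(b_n+a_nx)$.

\begin{korr}\label{cor:max}
Let $F\in MDA(\Lambda,w)$.\\
a) For $0\le j\le J$ we have $H_n^{(j)}\to\Lambda^{(j)}$ locally uniformly.\\
b) If $F$ is as in Theorem \ref{th:A} b), then $\limsup_n\sup_{x\in I}|H_n^{(J+1)}(x)|=\infty$ for every non-empty bounded open interval $I$.\\
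c) If $m<d$, then $\int|h_n-\Lambda'|\,dx\to0$, even when $J=0$.
\end{korr}

\noindent{\bf Example 1.} (Distinct eigenvalues) If $\lambda_1>\dots>\lambda_d>0$ and $x_F=\infty$, then $J=\lfloor d/2\rfloor-1$. So \eqref{derG} holds for all unbounded radii in the Gumbel domain, including discrete ones, exactly when $d\ge2j+2$.

\medskip
\noindent{\bf Example 2.} (Beta scaling) If $d=2$ and $\lambda_2=0$, then $J=0$, and $\norm{\X}^2$ is the product of $R^2$ and an independent $Beta(1/2,1/2)$ variable. Relation \eqref{dens} is invariant under squaring, with the corresponding change of $w$. Hence the density assertion in Theorem 4.1 of Hashorva and Pakes (2010, arXiv version) also needs a further hypothesis for these parameters.

\medskip
In low dimensions the obstruction cannot be removed by choosing another smooth norm.

\begin{prop}\label{prop:norm}
Let $d\in\{2,3\}$ and let $A$ be invertible. Let $\norm{\cdot}_*$ be a norm which is $C^2$ off the origin, scaled so that $\max_{\norm{y}=1}\norm{Ay}_*=1$. Every $F_0\in MDA(\Lambda,w)$ with infinite upper endpoint is equivalent to a smooth $F$ for which the continuous density $h_*$ of $\norm{\X}_*$ satisfies
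$$\limsup_{u\to\infty}\frac{h_*(u)}{w(u)\pk{\norm{\X}_*>u}}=\infty .$$
\end{prop}

We return to the Euclidean norm. When $J=0$ and $m<d$, Corollary \ref{cor:max} leaves open whether $h_n$ converges pointwise. We settle this for Kotz Type III vectors. Fix $c_0,\delta,\tau>0$ and $N\in\R$, and let $\cK$ be the class of all $F$ with
$$\oF(u)\sim c_0u^N\exp(-\delta u^\tau),\qquad u\to\infty .$$
For this class we take $w(u)=\delta\tau u^{\tau-1}$ and put
$$\cD(F):=\{x\in\R:\ h_n(x)\not\to\Lambda'(x)\}.$$
If $J\ge1$, then $\cD(F)$ is empty. The three cases below cover all remaining non-scalar $\Sigma$. Hausdorff dimension is denoted by $\dim$.

\begin{theo}\label{th:K}
a) If $m=d-1$, then there is a smooth $F\in\cK$ with $\limsup_nh_n(x)=\infty$ for every $x\in\R$.\\
b) If $d\ge3$ and $1>\lambda_2=\dots=\lambda_{d-1}>\lambda_d$, then $\dim\cD(F)=0$ for every $F\in\cK$.\\
c) Let $d\ge3$ and $1>\lambda_2=\dots=\lambda_d>0$, and set $\theta:=\lambda_2^{-\tau/2}$. Then $\cD(F)$ is Lebesgue null for every $F\in\cK$ if and only if
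\begin{equation}\label{crit}
\theta>\frac32,\qquad\text{or}\qquad\theta=\frac32\ \text{ and }\ \frac N\tau>\frac{3(d-1)}2 .
\end{equation}
If \eqref{crit} fails, then there is a smooth $F\in\cK$ with $\limsup_nh_n(x)=\infty$ for almost every $x$, and for every $x$ when $\theta<3/2$. Moreover,
\begin{equation}\label{dim}
\max_{F\in\cK}\dim\cD(F)=\begin{cases}1,&1<\theta\le3/2,\\ 1/(2\theta-2),&3/2\le\theta\le2,\\ 1/2,&\theta\ge2,\end{cases}
\end{equation}
and the maximum is attained by a smooth $F$.
\end{theo}

\noindent{\bf Example 3.} (Equicorrelation and Gaussian-like tails) Let $d\ge3$, and let $\cK$ be the class of the Gaussian radius, so that $\tau=2$, $\delta=1/2$ and $N=d-2$. Let $\Sigma$ be proportional to the correlation matrix whose off-diagonal entries all equal $\rho\in(-1/(d-1),1)\setminus\{0\}$. Negative $\rho$ falls under a). Positive $\rho$ falls under c), with $\theta=1+d\rho/(1-\rho)$. Hence almost everywhere convergence holds throughout $\cK$ if and only if
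$$\rho>\frac1{2d+1}.$$
In this range the maximal dimension of $\cD(F)$ is $\max\{1/2,\,(1-\rho)/(2d\rho)\}$.

\subsection{Densities in the Weibull Model}

\begin{theo}\label{th:B}
a) Let $F\in MDA(\Psi_\gamma)$ and $1\le j\le J=\lfloor (d-m)/2\rfloor$. Then $H^{(j-1)}$ exists and is locally Lipschitz in a left neighbourhood of $1$, and
$$(-1)^j\oH^{(j)}(u)\sim\frac{\Gamma(\alpha+\gamma+1)}{\Gamma(\alpha+\gamma+1-j)}\,\frac{\oH(u)}{(1-u)^j},\qquad u\uparrow1 .$$
b) Every $F_0\in MDA(\Psi_\gamma)$ is equivalent to a smooth $F$ for which $H$ is $C^\infty$ in a left neighbourhood of $1$ and \eqref{blow} holds.
\end{theo}

In particular, the density expansion in Theorem 3.6 of Hashorva (2010) holds for all $F\in MDA(\Psi_\gamma)$ if and only if $m\le d-2$.

\section{Related Results and Proofs}
The law of a quadratic form on the sphere has long been known to have singularities at the eigenvalues; see von Neumann (1941), Mulholland (1965) and Hillier (2001). The first lemma is therefore classical in substance. We prove it in the form we need.

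\begin{lem}\label{lem:G}
a) $G$ is $C^\infty$ on $(0,\infty)\setminus\cS$, and each derivative is bounded outside any neighbourhood of $\cS$.\\
b) If $m<d$, then $\oG(s)=(1-s)^\alpha\psi(s)$ for $s\le1$ close to $1$, where $\psi$ is $C^\infty$ near $1$ and $\psi(1)>0$.\\
c) Let $\mu>0$ be an eigenvalue and $s_0:=\sqrt\mu$. Near $s_0$, the distributional derivative of $G$ of order $J_\mu$ is a bounded function. That of order $J_\mu+1$ is not a bounded function on any neighbourhood of $s_0$.\\
d) In the setting of c), if $(p_\mu,q_\mu)=(1,0)$, then $g(s)=0$ for $s<s_0$ and $g(s)\asymp(s-s_0)^{-1/2}$ as $s\downarrow s_0$. If $(p_\mu,q_\mu)=(1,1)$, then $g(s)\asymp\ln(1/|s-s_0|)$ as $s\to s_0$.
\end{lem}

\begin{proof}
If $m=d$, then $G$ is the unit step at $1$ and the claims are clear. Let $m<d$. The variable $\norm{A\U}^2$ has the law of $T:=\sum\lambda_iU_i^2$. The critical points of this form on the sphere are its unit eigenvectors, and the critical values are the eigenvalues. Hence $T$ has a $C^\infty$ density off the eigenvalues.

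Let $\mu\ge0$ be an eigenvalue, and write $p=p_\mu$, $q=q_\mu$, $k=p+q$. The vector $Y:=(U_i:\lambda_i\ne\mu)$ has density proportional to $(1-\norm{y}^2)^{(d-k)/2-1}$ on the unit ball of $\R^k$, and
$$T-\mu=\sum_{\lambda_i\neq\mu}(\lambda_i-\mu)Y_i^2 .$$
If $pq=0$, this form is definite. The substitution $y=\sqrt t\,z$ then gives, for small $t>0$,
$$\pk{|T-\mu|\le t}=t^{k/2}\psi_\mu(t),$$
with $\psi_\mu$ analytic and positive at $0$. This proves b) and the first claim of d). For $\mu=0$ it gives $G(s)=s^k\psi_0(s^2)$ for small $s$, while $G$ vanishes near $0$ if $\Sigma$ is non-singular. This completes a).

For c), take a $C^\infty$ function $\chi$ with compact support in the open unit ball and equal to $1$ near $0$. Under the weight $1-\chi(Y)$, the law of $T-\mu$ has a $C^\infty$ density near $0$. By stationary phase (H\"ormander (1990), Section 7.7), there is $C_\mu>0$ such that
$$\E{\chi(Y)e^{i\omega(T-\mu)}}=C_\mu\, e^{i\pi(p-q)\operatorname{sgn}(\omega)/4}|\omega|^{-k/2}+O(|\omega|^{-k/2-1}),\qquad|\omega|\to\infty .$$
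Let $G_{p,q}$ be the distribution function of the difference of independent standard Gamma variables with shapes $p/2$ and $q/2$, where shape $0$ means the constant $0$. Its characteristic function $(1-i\omega)^{-p/2}(1+i\omega)^{-q/2}$ has the same expansion with $1$ in place of $C_\mu$. By Fourier inversion, for $t$ near $0$,
\begin{equation}\label{model}
\pk{T\le\mu+t}=C_\mu G_{p,q}(t)+\varrho(t),\qquad\varrho\in C^j\ \text{ for all integers }j<k/2+1 .
\end{equation}
Let $p',q'\in\{0,1\}$ be the parities of $p,q$. Comparing Fourier transforms, we have in the sense of distributions
$$(1+\partial)^{\lfloor p/2\rfloor}(1-\partial)^{\lfloor q/2\rfloor}G_{p,q}=G_{p',q'}+\text{const}.$$
This is a differential equation of order $J_\mu$ with constant coefficients and bounded right side. Hence $G_{p,q}^{(J_\mu)}$ is locally bounded and the lower derivatives are continuous.

If $p'=q'=0$, the right side jumps at $0$. So does $G_{p,q}^{(J_\mu)}$, whereas $\varrho^{(J_\mu)}$ is continuous. In all other cases $J_\mu<k/2$, so $\varrho\in C^{J_\mu+1}$, and $G'_{p',q'}$ is unbounded near $0$. Indeed, it is a possibly reflected Gamma density of shape $1/2$, or else
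$$G_{1,1}'(t)=\frac1\pi\int_0^\infty\frac{e^{-2b-|t|}}{\sqrt{b(b+|t|)}}\,db\asymp\ln(1/|t|),\qquad t\to0 .$$
Since $s\mapsto s^2-\mu$ is a diffeomorphism near $s_0$, \eqref{model} now gives c) and the second claim of d).
\end{proof}

The next lemma uses the moment argument of Berman (1992), Chapter 12, and Hashorva and Pakes (2010). For negative exponents that argument yields only a lower bound. Let $W$ be unit exponential in the Gumbel case, and let $\pk{W>x}=(1-x)^\gamma$, $0<x<1$, in the Weibull case.

\begin{lem}\label{lem:abel}
Let $F\in MDA(\Lambda,w)$ or $F\in MDA(\Psi_\gamma)$. Let $\varphi$ be measurable on $(0,1)$, with $\varphi(s)\sim(1-s)^\beta$ as $s\uparrow1$ for some $\beta>-1$. Put
$$Q(u):=(uw(u))^\beta\,\E{\varphi(u/R)\mid R>u}.$$
If $\varphi\ge0$, then $\liminf_{u\uparrow x_F}Q(u)\ge\E{W^\beta}$. If $\beta\ge0$, and either $\varphi$ is bounded or $x_F=1$, then $Q(u)\to\E{W^\beta}$.
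\end{lem}

\begin{proof}
Let $W_u$ have the law of $w(u)(R-u)$ given $R>u$, and let $v=uw(u)$. Then $v\to\infty$ and $W_u\to W$ in distribution. Along any sequence $u\uparrow x_F$ we may assume that the convergence is almost sure. Now $Q(u)$ is the mean of $v^\beta\varphi(1-W_u/(v+W_u))$, which tends to $W^\beta$ because $W>0$. Fatou's lemma gives the first claim. In the second case these variables are bounded in modulus by $CW_u^\beta$ for $u$ close to $x_F$. They are uniformly integrable by \eqref{potter} in the Gumbel case, and because $W_u\le1$ in the Weibull case.
\end{proof}

For Theorem \ref{th:K} we need a standard covering estimate of Cartan type.

\begin{lem}\label{lem:cartan}
Let $0<\beta<\xi\le1$, $t>0$, and let $\sigma$ be a measure on $\R$ of mass at most $\ve$. The set where $V(x):=\int|x-z|^{-\beta}\sigma(dz)$ exceeds $t$ can be covered by intervals $I_i$ with $\sum|I_i|^\xi\le C(\ve/t)^{\xi/\beta}$, where $C$ depends only on $\beta$ and $\xi$.
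\end{lem}

\begin{proof}
Define $\ell$ by $\ve\ell^{-\beta}\xi/(\xi-\beta)=t$. If $\sigma(B(x,r))\le\ve(r/\ell)^\xi$ for all $r<\ell$, then
$$V(x)=\beta\int_0^\infty\sigma(B(x,r))\,r^{-\beta-1}dr\le t .$$
So each $x$ with $V(x)>t$ is the centre of a ball $B$ of radius $r<\ell$ with $r^\xi<\ell^\xi\sigma(B)/\ve$. By Vitali's lemma, the fivefold enlargements of a disjoint subfamily cover the set. They satisfy $\sum|I_i|^\xi\le(10\ell)^\xi$.
\end{proof}

We also use two published results, in the way they are used in metric Diophantine approximation.

\medskip
\noindent{\it Borel--Cantelli lemma} (Kochen and Stone (1964)). If $\sum_k\pk{E_k}=\infty$, then
$$\pk{\limsup_k E_k}\ge\limsup_{K\to\infty}\Bigl(\sum_{k\le K}\pk{E_k}\Bigr)^2\Big/\sum_{k,l\le K}\pk{E_k\cap E_l}.$$

\noindent{\it Mass transference} (Jaffard (2000), Beresnevich and Velani (2006)). Let $r_i\to0$ and $0<\xi<1$. If almost every point of some interval lies in infinitely many $B(z_i,r_i^\xi)$, then $\dim\limsup_iB(z_i,r_i)\ge\xi$.

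\bigskip
\noindent\textsc{Proof of Theorems \ref{th:A} and \ref{th:B}.}
a) We may assume $m<d$. Put $\varphi_j(s):=(-s)^j\oG^{(j)}(s)$ for $0\le j\le J$. Since $J\le\alpha$, Lemma \ref{lem:G} b) gives
\begin{equation}\label{phij}
\varphi_j(s)\sim\psi(1)\frac{\Gamma(\alpha+1)}{\Gamma(\alpha-j+1)}(1-s)^{\alpha-j},\qquad s\uparrow1 .
\end{equation}
By Lemma \ref{lem:G} a) and c), the distributional derivative $G^{(j)}$ is bounded on $(0,\infty)$ if $x_F=\infty$. If $x_F=1$, it is bounded on $(u,\infty)$ for $u$ close to $1$. In both cases \eqref{version} applies and gives the stated regularity. By Lemma \ref{lem:abel},
$$(-u)^j\oH^{(j)}(u)\sim\psi(1)\Gamma(\alpha+1)\frac{\E{W^{\alpha-j}}}{\Gamma(\alpha-j+1)}\,(uw(u))^{j-\alpha}\,\oF(u).$$
The fraction equals $1$ in the Gumbel case and $\Gamma(\gamma+1)/\Gamma(\alpha+\gamma+1-j)$ in the Weibull case. Dividing by the same relation for $j=0$ proves a).

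Relation \eqref{phij} also holds for $j=1$ whenever $m<d$, and $\varphi_1\ge0$. So in the Gumbel case the first claim of Lemma \ref{lem:abel} yields, whatever the value of $J$,
\begin{equation}\label{fatou}
\liminf_{u\uparrow x_F}\frac{h(u)}{w(u)\oH(u)}\ge1\qquad\text{if }m<d .
\end{equation}

b) We begin with three observations. First, $F_0$ is equivalent to a smooth $F_1$. Indeed, the points $t_n=F_0^{-1}(1-1/n)$ satisfy $n\oF_0(t_n)\to1$, so any smooth monotone interpolation of $F_0$ between them will do.

Second, let $\nu$ be a finite measure on $(0,x_F)$ with a $C^\infty$ density and $\nu(u,\infty)=o(\oF_1(u))$. Then $dF_1+\nu$ agrees near $x_F$ with a smooth probability law $F$, which is equivalent to $F_0$. The function $\oH(u)$ depends only on the restriction of $F$ to $(u,\infty)$.

Third, $H$ is $C^\infty$ in a left neighbourhood of $x_F$ whenever $F$ is smooth. To see this near a given $u$, split the density of $F$ into a compactly supported smooth part and a part vanishing near the points $u/s$, $s\in\cS$. For the first part, substitute $r=u/s$ and differentiate the density. For the second, use Lemma \ref{lem:G} a).

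Now choose a positive eigenvalue $\mu$ with $J_\mu=J$, taking $\mu=1$ if $x_F=1$, and let $s_0=\sqrt\mu$. Choose disjoint non-degenerate compact intervals $K_i$ tending to $x_F$ with the following property, where $I_i:=s_0K_i$. For each $i$, the ratios $u/r$ with $u\in I_i$ and $r\in\bigcup_{l\ne i}K_l$ stay away from $\cS$. If $x_F=\infty$, take $K_i=[b^i,2b^i]$ with $b$ large. If $x_F=1$, any such intervals increasing to $1$ and close enough to $1$ will do.

Let $\nu_i$ have a smooth density supported in $K_i$ and mass $\pi_i:=2^{-i}\oF_1(\max K_i)$. Then $\nu:=\sum\nu_i$ satisfies $\nu(u,\infty)=o(\oF_1(u))$, and so defines $F$. On $I_i$, the contribution of $dF_1+\sum_{l\ne i}\nu_l$ to $|\oH^{(J+1)}|$ is at most a constant $C_i$. By Lemma \ref{lem:G} a), this constant can be taken independent of the shapes of the $\nu_l$.

As $\nu_i$ concentrates at the midpoint $r_i$ of $K_i$, its contribution $\int\oG(u/r)\nu_i(dr)$ tends to $\pi_i\oG(u/r_i)$ in the sense of distributions. Its derivative of order $J+1$ cannot remain bounded on $I_i$, since that would contradict Lemma \ref{lem:G} c). Choose $\nu_i$ so that this derivative exceeds $C_i+i\sup_{I_i}w^{J+1}$ in modulus somewhere on $I_i$. Since $\oH\le1$, \eqref{blow} follows. \hfill$\Box$

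\bigskip
\noindent\textsc{Proof of Corollary \ref{cor:dens}.}
By Theorem \ref{th:A}, the condition is $J\ge1$. We have $J_\mu=0$ exactly when $p_\mu\le1$ and $q_\mu\le1$. For $d=2$ this holds for $\mu=1$. For $d\ge3$ it is equivalent to $\mu=\lambda_2=\dots=\lambda_{d-1}$. Finally, $J_1\ge1$ means $m\le d-2$. \hfill$\Box$

\bigskip
\noindent\textsc{Proof of Corollary \ref{cor:max}.}
Let $u=b_n+a_nx$ and $y_n(x):=n\oH(u)$. Locally uniformly in $x$, we have $y_n(x)\to e^{-x}$ and $a_nw(u)\to1$. Therefore
$$y_n^{(j)}(x)=(1+o(1))\,e^{-x}\,\frac{\oH^{(j)}(u)}{w(u)^j\,\oH(u)} .$$
Since $H_n=(1-y_n/n)^n$, the chain rule and \eqref{derG} give a).

In b) the same computation gives $H_n^{(J+1)}=-(1-y_n/n)^{n-1}y_n^{(J+1)}+O(1)$ on $I$. Take points $u_i$ along which the ratio in \eqref{blow} tends to infinity, a point $x_0\in I$, and $n_i=\lfloor e^{-x_0}/\oH(u_i)\rfloor$. Then $(u_i-b_{n_i})/a_{n_i}\to x_0$, and b) follows.

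For c), \eqref{fatou} gives $\liminf_n h_n\ge\Lambda'$ pointwise. Hence $\int|h_n-\Lambda'|=2\int(\Lambda'-h_n)^+\to0$ by dominated convergence. \hfill$\Box$

\bigskip
\noindent\textsc{Proof of Proposition \ref{prop:norm}.}
The function $\phi(y):=\norm{Ay}_*$ is positive, even and $C^2$ on the sphere. We claim that for some critical value $s_0$,
\begin{equation}\label{nonlip}
\pk{|\phi(\U)-s_0|<\ve}/\ve\to\infty,\qquad\ve\downarrow0 .
\end{equation}
For $d=2$ the probability is at least $c\sqrt\ve$ at any critical value.

Let $d=3$. If every critical point had a definite Hessian, every zero of the gradient would have index $+1$. The Poincar\'e--Hopf theorem would then allow exactly two critical points. But $\phi$ is even, so it has at least two maxima and two minima. Hence at some critical point the quadratic Taylor term $Q$ is degenerate or indefinite, and $\{|Q|<1\}$ has infinite area. Rescaling a local chart by $\sqrt\ve$ and applying Fatou's lemma gives \eqref{nonlip}.

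Thus the distribution function of $\phi(\U)$ is not Lipschitz near $s_0$. Repeat the construction in the proof of Theorem \ref{th:A} b) with $J=0$. The constants $C_i$ are not needed, because all contributions to a density are non-negative. \hfill$\Box$

\bigskip
\noindent\textsc{Proof of Theorem \ref{th:K}.}
Put $s_0:=1$ in case a) and $s_0:=\sqrt{\lambda_2}$ in cases b) and c). In all cases let $\theta:=s_0^{-\tau}$, $\kappa:=N/\tau$, and
$$\ve_n:=n^{1-\theta}(\ln n)^{\kappa+\theta(\alpha-\kappa)-1/2}.$$
In case a) we have $\ve_n=1$. In the other cases $\alpha=(d-1)/2$ and $\ve_n\to0$. In case c), condition \eqref{crit} is equivalent to $\sum\ve_n^2<\infty$.

By \eqref{tail}, the functions $\oH$ belonging to different $F\in\cK$ are asymptotically equal, and $\oH(u)\asymp u^{\tau(\kappa-\alpha)}e^{-\delta u^\tau}$. Hence
\begin{equation}\label{scale}
\oH(u)\asymp\frac1n\quad\Longrightarrow\quad uw(u)\asymp\ln n\ \ \text{ and }\ \ \frac{n\,\oF(u/s_0)}{\sqrt{\ln n}}\asymp\ve_n .
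\end{equation}
Fix $L>0$. The constants below may depend on $L$.

\medskip
\emph{Step 1: upper bounds in b) and c).}
Let $\beta=1/2$ in c), and let $\beta\in(0,1/2]$ be arbitrary in b). Fix a small $r_0>0$ with $s_0+r_0<1$. Write $g=g_1+g_2$, where $g_2$ is the restriction of $g$ to $B(s_0,r_0)$. Every positive eigenvalue $\mu\ne\lambda_2$ has $J_\mu\ge1$. By Lemma \ref{lem:G}, the function $g_1$ is therefore bounded, and $g_2(s)\le C|s-s_0|^{-\beta}$.

Let $u=b_n+a_nx$ with $|x|\le L$. By Lemma \ref{lem:abel}, the contribution of $g_1$ to $na_nh(u)$ tends to $e^{-x}$. With $z(r):=(s_0r-b_n)/a_n$, the contribution of $g_2$ is at most
$$Cn(a_n/b_n)^{1-\beta}\int_{r>u/(s_0+r_0)}|x-z(r)|^{-\beta}\,dF(r).$$
The part with $|z(r)|\ge L+1$ is $O(n\oF(u/(s_0+r_0)))$, which tends to $0$. The remaining part is at most $V_n(x):=\int|x-z|^{-\beta}\sigma_n(dz)$, where $\sigma_n$ does not depend on $x$ and has mass at most
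$$Cn(\ln n)^{\beta-1}\,\oF\bigl((b_n-(L+1)a_n)/s_0\bigr)\le C\ve_n$$
by \eqref{scale}. As $H^{n-1}(u)\to\Lambda(x)$, we obtain
$$\cD(F)\cap[-L,L]\subset\bigcup_{i\ge1}\limsup_n\{V_n>1/i\}.$$
By Lemma \ref{lem:cartan}, the set $\cD(F)$ has zero $\xi$-dimensional Hausdorff measure whenever $\beta<\xi\le1$ and $\sum\ve_n^{\xi/\beta}<\infty$.

In b), this holds for any given $\xi\in(0,1]$ once $\beta$ is small enough, which proves b). In c), the choice $\xi=1$ shows that \eqref{crit} is sufficient. The choices $\max\{1/2,1/(2\theta-2)\}<\xi\le1$ give the upper bound in \eqref{dim}, which is trivial for $\theta\le3/2$.

\medskip
\emph{Step 2: construction of $F$ in a) and c).}
By Lemma \ref{lem:G}, we have $g(s)\ge c|s-s_0|^{-1/2}$ just to the left of $s_0$ in case a), and just to the right of $s_0$ in case c). Accordingly, $\pm$ means $-$ in a) and $+$ in c).

Fix a smooth $F_1\in\cK$. Choose points $u_k$ such that $\oH(u_k)\sim2^{-k}$ for one, and hence every, member of $\cK$. Put $w_k:=w(u_k)$. Given positive numbers $\eta_k\to0$ and integers $M_k\ge1$, to be chosen in Step 4, define for large $k$ and $0\le i<M_k$
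$$\ell_k:=\Bigl(\frac{\eta_k^2\,\ve_{2^k}}{M_k}\Bigr)^2,\qquad u_{k,i}:=u_k+\frac{i}{M_kw_k},\qquad u^*_{k,i}:=u_{k,i}\pm\frac{4\ell_k}{w_k}.$$
Note that $\ell_k\to0$. Let $\nu_{k,i}$ have mass $\eta_k\oF_1(u_k/s_0)/M_k$ and a smooth density supported in $\{r:|s_0r-u_{k,i}|\le\ell_k/w_k\}$.

On these supports $\oF_1(r)\asymp\oF_1(u_k/s_0)$, and by \eqref{scale} the latter is of order $2^{-\theta k}$ times a power of $k$. Hence $\nu:=\sum\nu_{k,i}$ satisfies $\nu(r,\infty)=o(\oF_1(r))$. As before, $dF_1+\nu$ agrees near infinity with a smooth $F\in\cK$, which does not depend on $L$.

Let $|u-u^*_{k,i}|\le2\ell_k/w_k$, and let $r$ be in the support of $\nu_{k,i}$. Then $0<\pm(u/r-s_0)\le C\ell_k/k$, because $u_kw_k\asymp k$. Keeping only $\nu_{k,i}$ in \eqref{version} and using \eqref{scale}, we get
\begin{equation}\label{peak}
\frac{2^kh(u)}{w_k}\ge c\,\frac{2^k}{u_kw_k}\Bigl(\frac k{\ell_k}\Bigr)^{1/2}\frac{\eta_k\oF_1(u_k/s_0)}{M_k}
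\ge c\,\frac{\eta_k\,\ve_{2^k}}{M_k\sqrt{\ell_k}}=\frac c{\eta_k}.
\end{equation}

\emph{Step 3: location of the peaks of $h_n$.}
We have $\int_{b_n}^{b_{n+1}}h=1/(n(n+1))$ and $b_{n+1}\sim b_n$. Together with \eqref{fatou} and $(1/w)'\to0$, this gives
\begin{equation}\label{mesh}
|b_{n+1}-b_n|+|a_{n+1}-a_n|\le Ca_n/n .
\end{equation}
For each large $k$, let $Z_k$ be the finite set of points
$$z_{n,i}:=(u^*_{k,i}-b_n)/a_n,\qquad|\ln(2^k/n)|\le L+2,\quad0\le i<M_k .$$
Uniformly in these $n$, we have $a_nw_k\to1$. Also $z_{n,0}=\ln(2^k/n)+o(1)$, since $n\oH(u^*_{k,0})\sim n2^{-k}$. By \eqref{mesh}, the points $z_{n,0}$ with consecutive $n$ differ by $O(2^{-k})$. For fixed $n$, the $M_k$ points $z_{n,i}$ form a progression with step $(1+o(1))/M_k$. Hence
\begin{equation}\label{net}
\text{every point of $[-L,L]$ is within distance $C\min\{2^{-k},1/M_k\}$ of $Z_k$.}
\end{equation}
By \eqref{peak}, we have $h_n\ge c/\eta_k$ on $B(z_{n,i},\ell_k)$. Therefore $\limsup_nh_n=\infty$ on the set
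$$E:=\limsup_k\bigcup_{z\in Z_k}B(z,\ell_k).$$

\emph{Step 4: choice of the parameters.}
If $1\le\theta<2$, take $M_k=1$ and $\eta_k=1/k$, so that $\ell_k=2^{-(2\theta-2)k+o(k)}$. If $\theta<3/2$, then $2^k\ell_k\to\infty$, and \eqref{net} gives $E\supset[-L,L]$. Since $L$ is arbitrary, this proves a), and also c) for $\theta<3/2$. If $3/2\le\theta<2$ and $0<\xi<1/(2\theta-2)$, then the balls $B(z,\ell_k^\xi)$, $z\in Z_k$, cover $[-L,L]$ for all large $k$. Mass transference gives $\dim E\ge1/(2\theta-2)$.

If $\theta\ge2$, take $M_k=2^{k^2}$ and $\eta_k=1/k$, so that $\ell_k=M_k^{-2+o(1)}$. The same argument applies to every $\xi<1/2$ and gives $\dim E\ge1/2$. This completes the proof of \eqref{dim}.

It remains to obtain divergence almost everywhere when $\theta=3/2$ and $\kappa\le3\alpha$. In this case $2^k\ve_{2^k}^2\asymp k^{3\alpha-\kappa-1}\ge1/k$. We may therefore take $M_k=1$ and choose $\eta_k\to0$ so that
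$$2^k\ell_k=t_k:=1/(k\ln k).$$
Fix an interval $I\subset[-L,L]$. Take a maximal $2^{-k}$-separated set among the points of $Z_k$ in the middle third of $I$. By \eqref{net}, it has $\asymp2^k|I|$ elements for large $k$. Let $E_k\subset I$ be the union of the disjoint balls of radius $\ell_k$ around these points. Its Lebesgue measure satisfies $|E_k|\asymp t_k|I|$. For $l>k$, each ball of $E_k$ meets at most $C(2^l\ell_k+1)$ balls of $E_l$, so
$$|E_k\cap E_l|\le C|I|\,(t_kt_l+2^{k-l}t_l).$$
Since $\sum t_k=\infty$, the Kochen--Stone lemma gives $|E\cap I|\ge c|I|$, with $c$ independent of $I$. By Lebesgue's density theorem, $E$ has full measure in $[-L,L]$. As $L$ is arbitrary, the proof is complete. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{BV} Beresnevich, V., and Velani, S. (2006) A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures. {\it Ann. Math.} {\bf 164}, 971--992.
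\bibitem{Be} Berman, S.M. (1992) {\it Sojourns and Extremes of Stochastic Processes.} Wadsworth \& Brooks/Cole.
\bibitem{HR} de Haan, L., and Resnick, S.I. (1982) Local limit theorems for sample extremes. {\it Ann. Probab.} {\bf 10}, 396--413.
\bibitem{Ha} Hashorva, E. (2010) Asymptotics of the norm of elliptical random vectors. {\it J. Multivariate Anal.} {\bf 101}, 926--935. arXiv:0812.4105.
\bibitem{HKP} Hashorva, E., Korshunov, D., and Piterbarg, V.I. (2015) Asymptotic expansion of Gaussian chaos via probabilistic approach. {\it Extremes} {\bf 18}, 315--347. arXiv:1307.5857.
\bibitem{HP} Hashorva, E., and Pakes, A.G. (2010) Tail asymptotics under beta random scaling. {\it J. Math. Anal. Appl.} {\bf 372}, 496--514. arXiv:0812.0881.
\bibitem{Hi} Hillier, G. (2001) The density of a quadratic form in a vector uniformly distributed on the $n$-sphere. {\it Econometric Theory} {\bf 17}, 1--28.
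\bibitem{Ho} H\"ormander, L. (1990) {\it The Analysis of Linear Partial Differential Operators I.} 2nd ed., Springer.
\bibitem{HLS} H\"usler, J., Liu, R.Y., and Singh, K. (2002) A formula for the tail probability of a multivariate normal distribution and its applications. {\it J. Multivariate Anal.} {\bf 82}, 422--430.
\bibitem{Ja} Jaffard, S. (2000) On lacunary wavelet series. {\it Ann. Appl. Probab.} {\bf 10}, 313--329.
\bibitem{KS} Kochen, S., and Stone, C. (1964) A note on the Borel--Cantelli lemma. {\it Illinois J. Math.} {\bf 8}, 248--251.
\bibitem{Mu} Mulholland, H.P. (1965) On the degree of smoothness and on singularities in distributions of statistical functions. {\it Proc. Cambridge Philos. Soc.} {\bf 61}, 721--739.
\bibitem{vN} von Neumann, J. (1941) Distribution of the ratio of the mean square successive difference to the variance. {\it Ann. Math. Statist.} {\bf 12}, 367--395.
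\bibitem{Pi} Pickands, J. (1986) The continuous and differentiable domains of attraction of the extreme value distributions. {\it Ann. Probab.} {\bf 14}, 996--1004.
\bibitem{Re} Resnick, S.I. (1987) {\it Extreme Values, Regular Variation, and Point Processes.} Springer.
\bibitem{Sw} Sweeting, T.J. (1985) On domains of uniform local attraction in extreme value theory. {\it Ann. Probab.} {\bf 13}, 196--205.
\end{thebibliography}

\end{document}
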